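# Branching Weighted NetKAT

Claude

*Autonomous unpublished manuscript*

### Deciding Equivalence of Productive Policies over Computable Commutative Semirings

**Abstract.** We extend weighted NetKAT with randomized multicast, where each copy of a packet flips its own coins and accumulates its own weight. Two policies are equivalent if they give the same joint distribution of delivered histories and weights. We prove that equivalence is decidable over every computable commutative semiring for *productive* policies, in which each loop iteration logs a hop. For the standard latency, reliability and bandwidth weights, and for words as weights, we allow arbitrary loops, provided each history has a finite expected number of copies. This second result follows from a short-witness theorem that extends the Harju–Karhumäki theorem from multitape automata to branching processes. For these policies, our equivalence is exactly what probabilistic contexts can observe through semiring-valued outputs. Without the finiteness condition it is undecidable for latency.

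## 1 Introduction

Much of the appeal of NetKAT [1] comes from its decidable equivalence problem, which lets an operator check that one configuration can replace another. Weighted NetKAT (wNetKAT), due to Suárez Acevedo et al. [17], adds quantities drawn from a semiring. It has generic procedures for safety and reachability, but none for equivalence. Indeed, equality of weighted languages is already undecidable over the Tropical semiring [8].

wNetKAT also has only one choice operator. Depending on the semiring, it describes either a collection of paths or a random choice of path. Networks use both at once. A packet is sent along several routes because losses and delays are random, and the quantity of interest, such as the time of first arrival, depends on the joint behavior of the copies.

This paper adds that combination to wNetKAT and shows that doing so yields a decidable notion of replacement. Probabilistic contexts can separate the copies of a packet. They therefore see the individual weights that a semiring sum merges, and the resulting equivalence can be treated algebraically.

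Two special cases were known. Ong and Kozen [12] decide equivalence of productive automata with copying and independent coins, but no weights. Kiefer et al. [7] decide it for probabilistic automata with additive costs, but no copying. With both features, the behavior is governed by nonlinear equations in infinitely many variables, and neither method applies directly.

We make the following contributions:

- We define branching wNetKAT. For policies with finite expected multiplicities, we show that its equivalence is contextual equivalence for semiring-valued outputs (Section 3).
- We decide equivalence of productive policies over every commutative weight monoid with computable multiplication and decidable equality. No order, idempotence or cancellation is assumed (Section 5.1).
- We prove a short-witness theorem for subcritical branching automata with several output tapes. It decides equivalence in the presence of unlogged loops, for the weights listed in Corollary 1 and finite expected multiplicities (Section 5.2).
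- We show that dropping either finiteness or commutativity altogether leads to undecidability (Section 5.3).

All proofs are in the appendices.

## 2 Quantitative Equivalence with Multicast

### 2.1 Modeling Redundancy

Write $p\,\&\,q$ for sending a copy through each of $p$ and $q$, and $p\oplus_r q$ for a coin flip. Over the Tropical semiring, a link with a random latency of 1 or 3 ms is

$$\mathit{link}=(1\odot\mathsf{skip})\oplus_{1/2}(3\odot\mathsf{skip}).$$

We can copy a packet after or before it crosses the link:

$$\mathit{late}=\mathit{link}\,;(\mathsf{skip}\,\&\,\mathsf{skip}),\qquad \mathit{early}=(\mathsf{skip}\,\&\,\mathsf{skip})\,;\mathit{link}.$$

Both policies deliver, on average, one copy with each latency. Yet the first copy arrives after 1 ms with probability $1/2$ under $\mathit{late}$, and $3/4$ under $\mathit{early}$. Expected values per trace miss the benefit of redundancy, so we compare joint distributions.

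### 2.2 From Modeling to Verification

There are two obvious ways to reduce to the unweighted case, and both fail. Weights cannot be stored in headers, because they take infinitely many values. They cannot be logged as extra letters either, because the place where a weight is incurred is invisible. For instance, $2\odot p$ is equivalent to $p\,;(2\odot\mathsf{skip})$, however many hops and copies $p$ produces.

We instead let weights act as *shift operators* on the variables of a generating function. For commutative weights this leads to difference algebra. For words it leads to a division ring of operators.

## 3 Syntax and Semantics

Fix an $\omega$-continuous semiring $\mathcal S$ with zero $\mathbb 0$ and unit $\mathbb 1$. Weights come from a submonoid $M$ of $(\mathcal S,\cdot,\mathbb 1)$ containing $\mathbb 0$. We call $M$ *effective* if its multiplication is computable and its equality is decidable. A computable semiring in the sense of [17] gives an effective $M=\mathcal S$.

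### 3.1 Syntax

The finite set $\mathsf{Pk}$ of packets, the histories and the predicates $b$ are those of NetKAT. We assume $|\mathsf{Pk}|\ge2$. For $c\in M$ and rational $0<r<1$, the policies are

$$p,q::= b\mid f\leftarrow v\mid\mathsf{dup}\mid c\odot p\mid p\,;q\mid p\,\&\,q\mid p\oplus_r q\mid p^*.$$

A policy *logs* if it is one of the following:

- $\mathsf{dup}$, or a weighting of a policy that logs;
- a sequence in which at least one part logs;
- an $\&$ or $\oplus_r$ in which both parts log.

It is **productive** if the body of each star logs. The usual network model $\mathit{in};(p;l;\mathsf{dup})^*;\mathit{out}$, with star-free $p$ and $l$, is productive.

### 3.2 Semantics

A *copy* is a pair $(h,m)$ of a history and a nonzero weight. Running a policy on a copy produces a random multiset of copies, with multiplicities in $\mathbb N\cup\{\infty\}$:

- Predicates, modifications and $\mathsf{dup}$ act on $h$ as in NetKAT.
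- $c\odot p$ runs $p$ on $(h,mc)$, or produces nothing if $mc=\mathbb 0$.
- $p\,;q$ runs $p$, then runs $q$ independently on each resulting copy.
- $p\,\&\,q$ adds the results of independent runs of $p$ and $q$.
- $p\oplus_r q$ runs $p$ with probability $r$, and $q$ otherwise.
- $p^*$ produces $\sum_iN_i$. Here $N_0$ is the input copy, and $N_{i+1}$ results from running $p$ independently on each copy in $N_i$.

Let $\mathrm{Out}(p,h)$ be the result on $(h,\mathbb 1)$. Policies are **equivalent**, written $p\equiv q$, if $\mathrm{Out}(p,h)$ and $\mathrm{Out}(q,h)$ have the same distribution for every $h$. This is a congruence: each clause uses only the distributions of the parts, and an input weight just multiplies all output weights on the left.

A policy is **storm-free** if, on every input, each history has a finite expected number of copies. Productive policies are storm-free. So is the loop $\mathsf{while}\ f=0\ \mathsf{do}\ 1\odot(\mathsf{skip}\oplus_r f\leftarrow1)$, in its usual encoding, which retries without logging and has unbounded latency.

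### 3.3 What Contexts Can Observe

The *weighting* of a multiset maps each history to the semiring sum of the weights of its copies. This is the kind of output that wNetKAT computes.

**Proposition 1 (Relation to wNetKAT).** *Read $\&$ as the choice operator $\oplus$ of wNetKAT.*

1. *If $p$ has no coins, the weighting of $\mathrm{Out}(p,h)$ is its wNetKAT semantics over $\mathcal S$.*
2. *If $p$ has no weights, its expected multiplicities are its wNetKAT semantics over the Real semiring, where $p\oplus_rq$ is read as $r\odot p\oplus(1-r)\odot q$.*

Two storm-free policies are *observationally equal* if, on each input, their random weightings have the same joint distribution on every finite set of histories.

**Theorem 1 (Full abstraction).** *Over any $\mathcal S$, storm-free policies satisfy $p\equiv q$ if and only if $p\,;o$ and $q\,;o$ are observationally equal for every star-free policy $o$.*

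On coin-free policies, $\equiv$ is in general strictly finer than equality in wNetKAT. For example, $\mathsf{skip}\,\&\,(1\odot\mathsf{skip})$ and $\mathsf{skip}$ have the same Tropical weighting, but a lossy link reveals the backup copy. This is why our results are consistent with [8].

## 4 Branching Automata

We use the automata of Ong, Ma and Kozen [13], with weights added and all cycles allowed. A *branching automaton* has a finite alphabet $\Sigma$ and a finite state set $Q$. Independent agents move through it, each carrying a *position* $x\in\Sigma^*\times M$, initially $(\varepsilon,\mathbb 1)$.

A *probe* is a map $z$ from positions to $[0,1]$ that equals $1$ outside a finite set and at weight $\mathbb 0$. Start an agent at state $s$ and position $x$, and let $g(s,x)$ be the expected product of $z$ over all outputs, counted with multiplicity. The table lists the kinds of state, together with the equations obtained by conditioning on the first move.

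| State $s$ | The agent… | $g(s,x)=$ |
|---|---|---|
| $\mathsf{stop}$ | disappears | $1$ |
| $\mathsf{acc}$ | outputs $x$, unless its weight is $\mathbb 0$ | $z(x)$ |
| $\mathsf{step}(\ell,s')$, $\ell\in\Sigma\cup M$ | moves to $s'$ with position $x\ell$ | $g(s',x\ell)$ |
| $\mathsf{fork}(s',s'')$ | sends a copy to each state | $g(s',x)\,g(s'',x)$ |
| $\mathsf{coin}_r(s',s'')$ | moves to one state at random | $r\,g(s',x)+(1-r)\,g(s'',x)$ |

*Table 1. States and their equations.*

A step labeled by a letter of $\Sigma$ is a *hop*. Two states are equivalent if their outputs have the same distribution. We write $G_s(z)=g(s,(\varepsilon,\mathbb 1))$.

**Lemma 1 (Probes).** *States $s_1,s_2$ are equivalent if and only if $G_{s_1}(z)=G_{s_2}(z)$ for all probes $z$.*

**Lemma 2 (From policies to automata).** *A policy $p$ compiles to an automaton over $\Sigma=\mathsf{Pk}$ with $O(|p|\,|\mathsf{Pk}|)$ states and one start state per packet $\pi$. The output from that state is distributed as $\mathrm{Out}(p,\pi{::}\langle\rangle)$, with histories read oldest packet first. If $p$ is productive, every cycle contains a hop.*

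The tail of an input history passes unchanged to all outputs. Policy equivalence therefore reduces to $|\mathsf{Pk}|$ tests of state equivalence.

## 5 Decidability Results

### 5.1 Decidability over Commutative Semirings

**Theorem 2 (Productive policies).** *Let $M$ be effective and commutative. State equivalence is decidable for branching automata in which every cycle contains a hop. In particular, equivalence of productive policies is decidable over every computable commutative semiring.*

The theorem covers all nine semirings tabulated in [17], with real weights restricted to rationals. It also covers their products, so latency, bandwidth and reliability can be compared jointly.

The procedure runs two searches. One looks for a distinguishing probe, and the other for an inductive invariant that proves equivalence. To show that a finite invariant exists, we embed the weights into finitely many orbits of a group $\mathbb Z^j$. Table 1 then becomes a system of difference polynomials, to which the Ritt–Raudenbush basis theorem applies. The argument gives no complexity bound. Details are in Appendix B.

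### 5.2 Decidability with Unlogged Loops

A *multitape* branching automaton has positions in $\Sigma_0^*\times\dots\times\Sigma_k^*$, and each step appends one letter to one tape. Tape $0$ will hold the history. A latency is a word on a one-letter tape.

Let $J(s,s')$ be the expected number of agents sent to $s'$ by one move from a fork or coin state $s$. All other rows of $J$ are zero. The automaton is *subcritical* if $J$ has spectral radius below $1$.

**Theorem 3 (Short witnesses).** *Let $s_1,s_2$ be inequivalent states of a subcritical multitape branching automaton with $n$ states.*

1. *For each tape, their output distributions already differ on the positions whose word on that tape is shorter than $n$.*
2. *They already differ on the finite set $\{x: |x_i|<n^{2^i}\text{ for }0\le i\le k\}$.*

*Equivalence is decidable for these automata.*

Call the length of the longest word that a witness needs on a given tape its *depth*. We build an algebra of power series containing $G_{s_1}-G_{s_2}$, and show that the depths occurring in it have no gaps. Series of different depths have linearly independent derivatives over a division ring of shift operators. All these derivatives lie in a space spanned by $n$ vectors, so every depth is below $n$. Details are in Appendix C.

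**Corollary 1 (Storm-free policies).** *Equivalence of storm-free policies is decidable over:*

1. *the Tropical and Arctic semirings, with weights in $\mathbb N$;*
2. *the Viterbi semiring with rational weights, and the Probabilistic-union semiring with rational weights in $[0,1)$;*
3. *the formal language semiring, with single words as weights;*
4. *any effective $M$ whose finitely generated submonoids are finite, including the Bottleneck, Security, Why and Boolean semirings.*

In case 1, inequivalence shows up on histories of fewer than $n$ packets with latency below $n^2$. Here $n=O((|p|+|q|)\,|\mathsf{Pk}|)$, with weights written in unary.

### 5.3 Limits of Decidability

**Proposition 2.** *Equivalence is undecidable, even without coins:*

1. *for arbitrary policies over the Tropical semiring;*
2. *for productive policies over a certain effective noncommutative monoid.*

## 6 Related Work

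Our language builds on wNetKAT [17]. Lu et al. [11] develop symbolic representations for analyzing wNetKAT policies. ProbNetKAT [3] also combines multicast with randomness, but one coin is shared by all packets that reach it. Its history-free fragment has decidable equivalence [16], and Kahn [6] proves several other problems undecidable for the full language. Our coins are private to each copy, and we make no claim about shared coins.

The multiset semantics with independent agents is due to Ong, Ma and Kozen [13]. The closest earlier result is the decision procedure of Ong and Kozen [12], which is the weight-free case of Theorem 2. Kiefer et al. [7] handle additive costs without copying, in randomized polynomial time. Searching in parallel for counterexamples and algebraic invariants is the "Hilbert method" [2, 15]. We use it with difference polynomials, together with a classical decomposition of commutative monoids [4].

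Harju and Karhumäki [5] decide multiplicity equivalence of multitape automata by embedding the tapes in a division ring, and Worrell [18] improves the complexity. Their problem is the coin-free case of Theorem 3, and we borrow their use of Malcev–Neumann series. Linearization over rings of shift operators is also familiar from the study of time-delay systems [19]. Our contribution here is the depth argument, which applies a linear dimension bound to an entire joint distribution.

## 7 Conclusion

For productive policies, weighted NetKAT with randomized multicast has decidable contextual equivalence over every computable commutative semiring. For the weights of Corollary 1, storm-freeness suffices and witnesses have explicit bounds. We leave open whether storm-freeness suffices for every effective commutative monoid, and what the complexity of Theorem 2 is.

## A Semantics and Automata

**Proof of Proposition 1.** Both parts follow by structural induction. For sequential composition, group the intermediate copies by history. This gives the bind of wNetKAT, by distributivity over countable sums in part 1 and by conditioning on the intermediate multiset in part 2. The same step identifies generation $N_i$ of a star with the $i$-fold composition of its body, and we then sum over $i$. The other cases are immediate. ∎

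**Proof of Theorem 1.** A star-free $o$ produces boundedly many copies, and each output history can arise from only finitely many input histories. So $p\,;o$ and $q\,;o$ are storm-free. The forward direction holds because $\equiv$ is a congruence.

For the converse, take complete assignments $\pi_0!$ and $\pi_1!$ of two distinct packets, and put

$$o_k=\mathsf{dup}\,;\big((\pi_0!\oplus_{1/2}\pi_1!)\,;\mathsf{dup}\big)^k.$$

This gives each copy an independent uniform $k$-bit tag. The new history determines both the old history and the tag.

Fix an input and a finite set $H_0$ of histories. From the weighting of $p\,;o_k$, form a multiset containing one pair $(h,m)$ for each $h\in H_0$ and each tag at which $h$ has a value $m\ne\mathbb 0$. It equals the output of $p$ restricted to $H_0$, unless two of those copies received the same tag. There are almost surely finitely many such copies, so the probability of a collision tends to $0$ as $k\to\infty$.

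The same holds for $q$, and the two reconstructed multisets have equal distributions for each $k$. Hence the outputs of $p$ and $q$ have equal distributions on every finite $H_0$, and $p\equiv q$. ∎

**Proof of Lemma 1.** Let $B$ be a finite set of positions of nonzero weight. For probes below $1$ on $B$ and equal to $1$ elsewhere, $G_s$ is a power series. Its coefficients are the probabilities of the finite multiplicity vectors on $B$. These events, together with the empty event, are closed under intersection and generate the σ-algebra. So $G_s$ determines the distribution. The converse is clear. ∎

**Proof of Lemma 2.** Given continuation states $\kappa=(\kappa_\pi)_{\pi\in\mathsf{Pk}}$, define entry states $C(p,\kappa)_\pi$ as follows.

| $p$ | $C(p,\kappa)_\pi$ |
|---|---|
| $b$ | $\kappa_\pi$ if $\pi$ satisfies $b$, else $\mathsf{stop}$ |
| $f\leftarrow v$ | $\kappa_{\pi[f:=v]}$ |
| $\mathsf{dup}$ | $\mathsf{step}(\pi,\kappa_\pi)$ |
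| $c\odot p_1$ | $\mathsf{step}(c,C(p_1,\kappa)_\pi)$ |
| $p_1;p_2$ | $C(p_1,C(p_2,\kappa))_\pi$ |
| $p_1\,\&\,p_2$ | $\mathsf{fork}(C(p_1,\kappa)_\pi,C(p_2,\kappa)_\pi)$ |
| $p_1\oplus_rp_2$ | $\mathsf{coin}_r(C(p_1,\kappa)_\pi,C(p_2,\kappa)_\pi)$ |
| $p_1^*$ | a fresh state $\lambda_\pi=\mathsf{fork}(\kappa_\pi,C(p_1,\lambda)_\pi)$ |

Each syntax node adds at most $|\mathsf{Pk}|$ states. Read an agent at $\kappa_\pi$ with position $(w,m)$ as a copy with head $\pi$, log $w$ and weight $m$. By structural induction, the agents of nonzero weight that reach $\kappa$ are distributed as the output of $p$. Each case is the corresponding clause of Section 3.2. For a star, the agents making an $(i+1)$-st visit to $\lambda$ form generation $N_i$, and each visit sends one copy to $\kappa$.

At the top level, take $\kappa_\pi=\mathsf{step}(\pi,\mathsf{acc})$. Every cycle traverses the body of some star, and by induction every path through a policy that logs contains a hop. ∎

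## B Proof of Theorem 2

Replace $M$ by the submonoid generated by $c_1,\dots,c_k$, a list consisting of $\mathbb 0$ and the weights of the automaton. For $e\in\mathbb N^k$, write $c^e=\prod_i c_i^{e_i}$.

For $A=\mathbb Z^j$, an *$A$-field* is a field of characteristic zero on which $A$ acts by automorphisms $\tau_\alpha$. A *difference polynomial* in $y_1,\dots,y_N$ is a polynomial over $\mathbb Q$ in the symbols $\tau_\alpha y_i$. We use two published results.

- **Rédei's theorem** [14]. The congruences of a finitely generated commutative monoid satisfy the ascending chain condition.
- **The Ritt–Raudenbush basis theorem for partial difference polynomials** [10, §2.5]. Every set of difference polynomials in finitely many indeterminates has a finite subset with the same zeros in every $A$-field.

The second is usually stated as finite generation of perfect difference ideals, for finitely many commuting endomorphisms. To obtain our form, take the generators of $A$ and their inverses as the endomorphisms, and note that the ideal of a point in a difference field is perfect.

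### B.1 Frames

A *frame* consists of the following finite data:

- a group $A=\mathbb Z^j$ and finitely many subgroups $H_i$ ($i\in I$), given by generators; these define the $A$-set $X=\bigsqcup_{i\in I}A/H_i$, with base points $x_i$;
- pairwise commuting $A$-equivariant maps $X\to X$, one for each of $c_1,\dots,c_k$, given by their values on the base points;
- base points $x_{\rm in}$ and $x_{\rm nil}$ such that $\mathbb 0$ maps $x_{\rm in}$ to $x_{\rm nil}$, and $A$ fixes $x_{\rm nil}$.

These conditions are decidable, so frames can be enumerated. The maps give an action of $\mathbb N^k$ on $X$. Write $e\sim e'$ if $e\cdot x_{\rm in}=e'\cdot x_{\rm in}$. The frame is *sound* if $e\sim e'$ implies $c^e=c^{e'}$. It is *exact* if the converse also holds.

**Lemma 3.** *An exact frame exists.*

*Proof.* Call a commutative monoid with an absorbing element *good* if it embeds, preserving that element, in a commutative monoid that has finitely many orbits under some finitely generated group of units. It suffices to show that $M$ is good. We then take $X$ to be the larger monoid, $A$ a free abelian group mapping onto that group of units, $x_{\rm in}=\mathbb 1$ and $x_{\rm nil}=\mathbb 0$.

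Suppose $M$ is not good. By Rédei's theorem, we may pass to a quotient that is not good but whose proper quotients all are. We again call it $M$.

Let $c$ be a generator. By the chain condition, there is $N\ge1$ such that $c^{2N}x=c^{2N}y$ implies $c^Nx=c^Ny$. Consider the two congruences

$$c^Nx=c^Ny\qquad\text{and}\qquad x=y\ \text{ or }\ x,y\in c^NM.$$

Their intersection is equality. Indeed, if $x=c^Nx'$, $y=c^Ny'$ and $c^Nx=c^Ny$, the choice of $N$ gives $x=y$. If neither congruence were equality, $M$ would embed in a product of two good monoids, and would be good. So either $c$ is cancellable, or $c^NM$ is a singleton, in which case $c^N=\mathbb 0$.

Now adjoin inverses of the cancellable generators. $M$ embeds in the result, and $\mathbb 0$ remains absorbing. Every element is a member of the group generated by those generators, times one of finitely many products of the other generators. So $M$ is good, a contradiction. ∎

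**Lemma 4.** *Soundness of a frame is decidable.*

*Proof.* When one of the maps is iterated, the orbit index is ultimately periodic, and the translation part grows by a fixed vector in each period. Hence the congruence $\sim$ on $\mathbb N^k$ is effectively definable in Presburger arithmetic.

Let $\hat e$ be the lexicographically least vector equivalent to $e$. The set $U=\{e:e\ne\hat e\}$ has finitely many componentwise minimal elements, by Dickson's lemma. We can compute them because Presburger arithmetic is decidable. Test whether $c^e=c^{\hat e}$ for each of them.

These tests are necessary for soundness. They are also sufficient. Any vector in $U$ has the form $e+d$ with $e$ minimal, and replacing it by $\hat e+d$ lowers it lexicographically while preserving its class and its value in $M$. Repeating this ends at the least vector of the class. ∎

### B.2 Generating Polynomials

Fix a frame. Take indeterminates $z_{w,x}$ for $w\in\Sigma^*$ and $x\in X\setminus\{x_{\rm nil}\}$, and put $z_{w,x_{\rm nil}}=1$. Define $g^d(s,w,x)$ to be $1$ if $|w|\ge d$, and by Table 1 otherwise, with weights acting on $X$. Every cycle contains a hop, so this recursion terminates and defines polynomials.

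The same definition with $M,\mathbb 1,\mathbb 0$ in place of $X,x_{\rm in},x_{\rm nil}$ computes $G_s$ on probes that equal $1$ on words of length at least $d$. By Lemma 1, $s_1$ and $s_2$ are equivalent exactly when these polynomials agree for all $d$. In particular, inequivalence is semidecidable.

For a sound frame, the substitution $z_{w,\,e\cdot x_{\rm in}}\mapsto z_{w,c^e}$ is well defined and maps the polynomials over $X$ to those over $M$. For an exact frame, it is an injective renaming. By Lemma 3, $s_1$ and $s_2$ are therefore equivalent if and only if some sound frame satisfies

$$g^d(s_1,\varepsilon,x_{\rm in})=g^d(s_2,\varepsilon,x_{\rm in})\quad\text{for all }d.\tag{1}$$

The field $\mathbb Q(z)$ is an $A$-field under $\tau_\alpha z_{w,x}=z_{w,\alpha+x}$. For $a\in\Sigma$, the embedding $\sigma_a: z_{w,x}\mapsto z_{aw,x}$ commutes with this action. Equivariance gives $\tau_\alpha g^d(s,w,x)=g^d(s,w,\alpha+x)$.

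Put $\gamma_d=(g^d(s,\varepsilon,x_i))_{s\in Q,i\in I}$. Unfolding Table 1 as far as the next hop yields a computable tuple $F$ of difference polynomials, independent of $d$, such that

$$\gamma_0=\mathbf 1,\qquad\gamma_{d+1}=F\big((z_{\varepsilon,x_i})_{i\in I},\,(\sigma_a\gamma_d)_{a\in\Sigma}\big).\tag{2}$$

Let $Z(\zeta)$ be the finite system consisting of $\zeta_{\rm nil}=1$ and the equations $\tau_\alpha\zeta_i=\zeta_i$, for the generators $\alpha$ of each $H_i$. The first argument of $F$ in (2) satisfies $Z$.

### B.3 Invariants

An *invariant* is a finite set $E$ of difference polynomials in $y=(y_{s,i})$ such that, in every $A$-field:

- **(a)** $E(\mathbf 1)=0$;
- **(b)** if $Z(\zeta)$ holds and $E(y^a)=0$ for all $a\in\Sigma$, then $E(F(\zeta,(y^a)_a))=0$;
- **(c)** if $E(y)=0$, then $y_{s_1,\rm in}=y_{s_2,\rm in}$.

**Lemma 5.** *A frame satisfies (1) if and only if it has an invariant.*

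*Proof.* Given an invariant, (a), (b) and (2) show by induction that $E(\gamma_d)=0$ for all $d$. Then (c) gives (1).

Conversely, assume (1). Let $P$ be the ring of difference polynomials in $y$, and let $\mathfrak a$ be the ideal of those that vanish at every $\gamma_d$. Choose a finite $E\subseteq\mathfrak a$ with the same zeros as $\mathfrak a$ in every $A$-field. Conditions (a) and (c) hold, because $\gamma_0=\mathbf 1$ and $y_{s_1,\rm in}-y_{s_2,\rm in}\in\mathfrak a$.

For (b), let $f\in\mathfrak a$. The difference polynomials in $\zeta$, modulo all translates of $Z$, form the polynomial ring $P_0=\mathbb Q[z_{\varepsilon,x}:x\ne x_{\rm nil}]$. It suffices to show that $f\circ F$ has image zero in

$$P_0\otimes\bigotimes_{a\in\Sigma}P/\mathfrak a,\tag{3}$$

with tensor products over $\mathbb Q$. For then $f\circ F$ lies in the ideal generated by the translates of $Z$ and the copies of $\mathfrak a$, all of which vanish under the hypotheses of (b).

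The evaluations $\mathrm{ev}_d:P/\mathfrak a\to\mathbb Q[z]$ at $\gamma_d$ are jointly injective. An element of (3) involves only a finite-dimensional subspace of each factor, on which finitely many evaluations are already jointly injective. Tensor products of injective linear maps are injective. So it suffices to check that

$$f\big(F((z_{\varepsilon,x_i})_i,(\sigma_a\gamma_{d_a})_a)\big)=0\qquad\text{for every }(d_a)_a\in\mathbb N^\Sigma.$$

Here we have identified the tensor product of the target rings with a polynomial ring, using that the $\sigma_a$ introduce disjoint sets of variables.

Let $d=\max_ad_a$. The displayed polynomial arises from $f(\gamma_{d+1})$ by setting $z_{aw,x}=1$ whenever $|w|\ge d_a$, a substitution that commutes with $A$. Since $f(\gamma_{d+1})=0$, it vanishes. ∎

Conditions (a)–(c) are first-order sentences, and $A$-fields are recursively axiomatized. By Gödel's completeness theorem, the invariants of a frame can be enumerated. By Lemma 4, we can therefore search for a sound frame that has an invariant. By Lemma 5 and (1), this search succeeds exactly when $s_1$ and $s_2$ are equivalent.

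Running it alongside the search for inequivalence decides the problem. Lemma 2 transfers the result to productive policies. ∎

## C Proof of Theorem 3

### C.1 Power Series

Let $\Pi$ be the monoid of positions, with identity $\epsilon$. Let $R=\mathbb R[[\xi_x:x\in\Pi]]$ be the ring of arbitrary formal sums of monomials. Any such ring is a domain, since a nonzero series remains nonzero when restricted to a large enough finite set of variables. For $x\in\Pi$, let $\sigma_x$ be the substitution $\xi_y\mapsto\xi_{xy}$.

**Lemma 6.** *There is a vector $Y\in R^Q$ without constant terms such that $1+Y_s$ is the Taylor series of $G_s$ in $\xi=z-1$. Two states are equivalent if and only if their series are equal. Moreover,*

$$Y=\Phi\big(\xi_\epsilon,(\sigma_\ell Y)_\ell\big),\tag{4}$$

*where $\ell$ ranges over the letters of all tapes and $\Phi$ is a vector of power series without constant terms.*

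*Proof.* At a position $x$, Table 1 reads $y=T(y,u)$, where $y=g(\cdot,x)$ and $u=(z(x),(g(\cdot,x\ell))_\ell)$. At the all-ones solution, $\partial T/\partial y=J$. Since $\mathrm{Id}-J$ is invertible, the implicit function theorem gives a unique local solution $y=\mathbf 1+\Phi(u-\mathbf 1)$, with $\Phi$ analytic.

Any two solutions $(y,u)$ and $(y',u')$ with entries in $[0,1]$ satisfy, componentwise,

$$|y-y'|\le J|y-y'|+\|u-u'\|_\infty\mathbf 1.$$

It follows that $|y-y'|\le\|u-u'\|_\infty(\mathrm{Id}-J)^{-1}\mathbf 1$. So $u$ determines $y$ within the unit cube, and for $u$ near $\mathbf 1$ this $y$ is the analytic solution.

Let $B\subseteq\Pi$ be finite and closed under prefixes, and let $z=1$ outside $B$. Then $g(\cdot,x)=\mathbf 1$ for $x\notin B$. Working backwards through $B$ shows that $G_s$ is given by a convergent power series near $z=\mathbf 1$. These series are compatible as $B$ grows. They define $Y$ and satisfy (4).

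Finally, $G_s$ is continuous at $\mathbf 1$, so all multiplicities are almost surely finite. Thus $G_s$ is continuous on $[0,1]^B$ and analytic on $(0,1)^B$. Its Taylor series at $\mathbf 1$ therefore determines it, and Lemma 1 applies. ∎

Fix a tape, with alphabet $\Delta$. Write $\Pi=\Delta^*\times W$, where $W$ is the product of the other tapes, and let $|m|$ be the total length of $m\in W$. We call $w$ the *word* of the variable $\xi_{(w,m)}$.

The series $\sigma_mY_s$, for $m\in W$ and $s\in Q$, have no constant terms. Each variable occurs in only finitely many of them, because an element of $W$ has finitely many prefixes. They can therefore be substituted into any formal power series $\Theta$. Each coefficient of the result is a finite sum, and the chain rule holds. Define

$$\mathcal A=\big\{\Theta\big((\sigma_mY_s)_{m\in W,s\in Q}\big):\Theta\text{ a formal power series over }\mathbb R\big\}.$$

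The *depth* of a monomial is the greatest length of the word of one of its variables, or $-1$ for the monomial $1$. The depth of a nonzero series is the *least* depth of its monomials.

### C.2 Depths Have No Gaps

**Lemma 7.** *If $\mathcal A$ contains a series of depth $d\ge1$, it contains one of depth $d-1$.*

*Proof.* Substitute (4) repeatedly into its own arguments $\sigma_\ell Y$, for the letters $\ell$ of $W$ only. After $L$ unfoldings, the remaining arguments of this kind are $\sigma_mY$ with $|m|=L$. Replacing them by $0$ affects only monomials containing a variable whose $W$-component has length at least $L$. The resulting expressions stabilize coefficientwise as $L$ grows. Hence $Y$, and with it every element of $\mathcal A$, is a formal power series in

$$\xi_{(\varepsilon,m)}\quad\text{and}\quad\sigma_a\sigma_mY_s\qquad(a\in\Delta,\ m\in W,\ s\in Q).\tag{5}$$

Let $f\in\mathcal A$ have depth $d\ge 1$. Among its monomials of depth $d$, choose $\mu$ with least total degree in the variables whose words have length $d$. Let $a$ be the first letter of one such word occurring in $\mu$. Factor $\mu=\nu\cdot\sigma_a\mu'$, where no word in $\nu$ starts with $a$.

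Regard $f$ as a series in the variables whose words do not start with $a$, and take the coefficient of $\nu$. In (5), the arguments $\sigma_a\sigma_mY_s$ involve only words starting with $a$, and the other arguments involve no such word. The coefficient is therefore a power series in the $\sigma_a\sigma_mY_s$. That is, it equals $\sigma_af'$ for some $f'\in\mathcal A$.

The series $f'$ contains $\mu'$, which has depth $d-1$. Suppose it also contained a monomial $\mu''$ of smaller depth. Then $f$ would contain $\nu\cdot\sigma_a\mu''$, which has depth at most $d$ and lower degree than $\mu$ in the variables with words of length $d$. This contradicts either the depth of $f$ or the choice of $\mu$. So $f'$ has depth $d-1$. ∎

### C.3 There Are at Most $n$ Depths

We use the **Malcev–Neumann theorem** [9, §14]. Let a group with a bi-invariant total order act on a division ring by automorphisms $\sigma_m$. Then the series $\sum_m\lambda_m[m]$ with well-ordered support form a division ring, under the rules $[m][m']=[mm']$ and $[m]\lambda=\sigma_m(\lambda)[m]$. We also use the classical fact that free groups, and hence their finite products, have bi-invariant total orders (see [5]).

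Let $\Lambda$ be the ring of all series $\sum_{m\in W}\lambda_m[m]$ with $\lambda_m\in R$, multiplied by the same rules.

**Lemma 8.** *$\Lambda$ embeds in a division ring $\mathbb D$.*

*Proof.* Embed $W$ in the corresponding product $\widehat W$ of free groups. Order $\widehat W$ by total exponent sum, breaking ties by any bi-invariant order. This order is bi-invariant. The subset $W$ is well ordered, because it has finitely many elements of each length.

The group $\widehat W$ permutes the variables of $\mathbb R[[\xi_{(w,m)}:w\in\Delta^*,m\in\widehat W]]$ by left multiplication, and so acts on its fraction field. The resulting Malcev–Neumann ring contains $\Lambda$. ∎

For $f\in R$ and $w\in\Delta^*$, define

$$D_wf=\sum_{m\in W}\frac{\partial f}{\partial\xi_{(w,m)}}\,[m]\in\Lambda.$$

Since $W$ is cancellative, $D_w(\sigma_mf)=[m]\,D_wf$. Now let $f=\Theta((\sigma_mY_s))\in\mathcal A$, and let $\theta_{s,m}\in R$ be the partial derivatives of $\Theta$, evaluated at the same arguments. The chain rule gives

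$$D_wf=\sum_{s\in Q}\Big(\sum_{m\in W}\theta_{s,m}[m]\Big)D_wY_s.\tag{6}$$

The coefficients in parentheses do not depend on $w$.

**Lemma 9.** *At most $n$ nonnegative depths occur in $\mathcal A$.*

*Proof.* Suppose $f_0,\dots,f_n\in\mathcal A$ have depths $0\le d_0<\dots<d_n$.

Let $\Gamma$ be the free abelian group on $e_0,e_1,\dots$, ordered by comparing the last coordinate at which two vectors differ. The vectors with nonnegative entries form a well-ordered subset. Give $\xi_{(w,m)}$ the degree $e_{|w|}$. The shifts $\sigma_m$, for $m\in W$, preserve degrees.

Let $v_i$ be the least degree occurring in $f_i$, and let $f_i^\circ$ be the homogeneous part of that degree. By the definition of depth, the last nonzero coordinate of $v_i$ has index $d_i$. So $f_i^\circ$ involves a variable with some word $w_i$ of length $d_i$, and none with a longer word. As the characteristic is zero,

$$D_{w_i}f_i^\circ\ne0,\qquad D_{w_j}f_i^\circ=0\quad\text{for }j>i.\tag{7}$$

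Let $\mathbb E$ be the Malcev–Neumann division ring over $\mathbb D$ and $\Gamma$, with trivial action. Write its group elements as $t^\gamma$; they are central. Split each $\lambda\in\Lambda$ into homogeneous parts $\lambda_\gamma$ according to the degrees of its coefficients. Since shifts preserve degrees, $\lambda\mapsto\sum_\gamma\lambda_\gamma t^\gamma$ is a ring homomorphism $\Lambda\to\mathbb E$.

Apply it to the matrix $(D_{w_j}f_i)_{0\le i,j\le n}$. By (6), each of the $n+1$ rows is a left linear combination of the images of the $n$ rows $(D_{w_j}Y_s)_j$. So the rows are left linearly dependent over $\mathbb E$.

Multiply row $i$ by $t^{-v_i}$ and column $j$ by $t^{e_{d_j}}$. This preserves dependence. Since $D_{w_j}$ lowers degrees by $e_{d_j}$, entry $(i,j)$ becomes

$$D_{w_j}f_i^\circ+(\text{terms }\lambda\, t^\gamma\text{ with }\gamma>0).$$

Scale a nontrivial dependence so that the least exponent of $t$ among its coefficients is $0$, and take the coefficient of $t^0$. This gives a nontrivial left dependence over $\mathbb D$ among the rows of $(D_{w_j}f_i^\circ)$. But by (7), that matrix is triangular with nonzero diagonal, a contradiction. ∎

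### C.4 Witnesses and the Decision Procedure

If $s_1$ and $s_2$ are inequivalent, then $Y_{s_1}-Y_{s_2}\in\mathcal A$ is nonzero and has some depth $d\ge0$. By Lemma 7, all depths $0,\dots,d$ occur. By Lemma 9, $d<n$. So the difference remains nonzero when every variable with a word of length at least $n$ is set to zero. This proves part 1.

For part 2, add to the states a counter for the length of tape $0$, and stop any agent that would bring it to $n$. The new automaton has $n^2$ states. It is subcritical, because its matrix $J$ consists of diagonal copies of the old one. By part 1, its two start states remain inequivalent.

Repeat this for tapes $1,\dots,k$, each time using the current number of states as the bound. That number is squared at each stage, so the bound for tape $i$ is $n^{2^i}$. This proves part 2.

To decide equivalence, let $B$ be the set in part 2, which is closed under prefixes. Introduce unknowns $z(x),g(s,x)\in[0,1]$ for $x\in B$. Impose Table 1, with $g=1$ outside $B$. By the proof of Lemma 6, the true values of $g$ are the only solution for a given $z$. The states are inequivalent exactly when some solution has $g(s_1,\epsilon)\ne g(s_2,\epsilon)$. This is decidable by Tarski's theorem. ∎

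### C.5 Proof of Corollary 1

Compile the policies by Lemma 2, and turn each step of weight $\mathbb 0$ into $\mathsf{stop}$. We first encode the remaining weights injectively on tapes.

- **Cases 1 and 3.** The weights already lie in a free monoid.
- **Case 2.** The map $r\mapsto1-r$ turns probabilistic union into multiplication, so it suffices to treat finitely many rationals in $(0,1)$. Represent each by its integer vector $e$ of prime exponents. The real linear functional given by $-\log$ is positive on these vectors. So is some integer functional $\lambda$, which we find by search. For large $N$, the injective linear map $e\mapsto(\lambda(e),\,e+N\lambda(e)\mathbf 1)$ sends them all to nonnegative vectors. Use a one-letter tape for each coordinate.
- **Case 4.** Keep the accumulated weight in the state, stop if it becomes $\mathbb 0$, and emit it as a final letter.

Split each step into single-letter steps. A step that emits nothing becomes a coin with equal successors. Then turn every state that cannot reach $\mathsf{acc}$ into a $\mathsf{stop}$ state, and delete the states unreachable from the start states.

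The result is subcritical. Suppose $\sum_iJ^i(s,s')=\infty$ for some $s'$ that is not a $\mathsf{stop}$ state. With positive probability, an agent reaches $s$ at some fixed position. Its descendants then visit $s'$ at that position infinitely often in expectation. Each visit produces a fixed output with a fixed positive probability, along a shortest path from $s'$ to $\mathsf{acc}$. Such a path does not revisit $s'$, so different visits yield different copies. This contradicts storm-freeness.

The columns of $\sum_iJ^i$ at $\mathsf{stop}$ states are finite too, because those states are entered only from the others. So $\sum_iJ^i$ converges, and Theorem 3 applies. ∎

## D Proof of Proposition 2

Take an ordinary weighted automaton with initial weights $\iota$, final weights $\lambda$ and transitions $(s,a,c,s')$. Use one field $f$, whose values are the states, the letters and a further value $0$. Define

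$$p=\Big(\mathop{\&}_s\ \iota(s)\odot f\leftarrow s\Big);\Big(\mathop{\&}_{(s,a,c,s')}f=s\,;c\odot f\leftarrow a\,;\mathsf{dup}\,;f\leftarrow s'\Big)^*;\Big(\mathop{\&}_s\ f=s\,;\lambda(s)\odot f\leftarrow0\Big).$$

This policy is productive and has no coins. It outputs one copy for each run of nonzero weight. The copy carries the weight of the run, and its history spells the input word.

**Part 1.** Over the Tropical semiring, consider $p\,;(1\odot\mathsf{skip})^*;\mathsf{skip}^*$. It delivers infinitely many copies of a word $w$ with latency $m$ if $m$ is at least the automaton's value on $w$, and none otherwise. Two such policies are equivalent exactly when the two automata define the same function. This is undecidable over $(\mathbb N\cup\{\infty\},\min,+)$ by Krob's theorem [8].

**Part 2.** Let $\mathcal S$ be the semiring of binary relations on $\mathbb N^2$. Let $M$ be generated by the empty relation and the increments, decrements and zero tests of two counters. These relations are Presburger definable, so $M$ is effective.

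View a two-counter machine as a weighted automaton. Its start state has the initial weight that tests both counters for zero, and its halting state has final weight $\mathbb 1$. All other initial and final weights are $\mathbb 0$. A run has nonzero weight exactly when it is a halting computation. Hence $p\equiv\mathsf{drop}$ if and only if the machine does not halt. ∎
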